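# PRIVATE SELECTION FROM PUBLIC CANDIDATES WITH A TELESCOPING PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n$ sensitive records and $k$ public candidates in a metric space, the private selection problem asks for $m$ candidates, repetitions allowed, that are close to the records in 1-Wasserstein distance. Anonymous (2026) solves it under $\varepsilon$-differential privacy with a dynamic program on a random tree, called tree-EM. We give a shorter proof of the full guarantee for this algorithm. The main observation is that its tables need no interpretation: they cancel when the probabilities of its choices are multiplied. Exact sampling, privacy and utility all follow from the resulting formula, without an induction over subtrees or an appeal to the exponential-mechanism theorems. The same cancellation, written additively, shortens the proof of the companion theorem on hierarchical tree projection. Both theorems are obtained with explicit constants, and every fact about tree metrics that we use is proved.

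## 1 INTRODUCTION

Synthetic data can be made differentially private (DP) without training a model on sensitive records. One generates candidates publicly and consults the sensitive data only to choose among them (Lin et al., 2024). When quality is measured in Wasserstein distance, the exponential mechanism (McSherry & Talwar, 2007) is a natural way to choose, but it ranges over $\binom{k+m-1}{m}$ multisets.

Anonymous (2026) makes the choice efficient by passing to a random tree metric. The main theorem of that paper, its Theorem 1, gives the runtime, privacy and utility of the resulting sampler. Its Theorem 2 gives similar guarantees for a mechanism based on noisy counts. Each proof introduces partial allocations and partial losses for every subtree. An induction up the tree identifies the table entries in these terms, and a second argument down the tree identifies the output.

In this work, we follow one complete allocation instead. Every node except the root is the child of exactly one node, so the table entries along the allocation telescope. Our contributions are as follows:

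- We prove the tree-EM theorem from a single product. The product replaces both passes of the correctness argument. Privacy can be read off from it, and utility takes one application of Jensen's inequality.
- We prove the projection theorem from the corresponding sum, which replaces two more inductions. Truncating the noise at a threshold replaces the calculation with order statistics.

The algorithms and the theorems are those of Anonymous (2026). We use none of that paper's lemmas.

## 2 PRELIMINARIES

**Notation.** Fix a metric space $(\mathcal X,d)$, a dataset $D=(x_1,\dots,x_n)$ with empirical distribution $\mu_D$, a public set $C\subseteq\mathcal X$ of $k\ge2$ candidates, and an output size $m\ge1$. Put $\Delta=\operatorname{diam}_d(C)$, $r=\min\{k,m\}$ and $H_k=\sum_{j\le k}1/j$. A mechanism is $\varepsilon$-DP if replacing one record changes the probability of each output event by a factor of at most $e^\varepsilon$ (Dwork et al., 2006). We write $W_{1,d}(\mu,\nu)$ for the least expected distance under a coupling of $\mu$ and $\nu$. Distance evaluations, random draws and real operations, including exponentials, logarithms and rounding, have unit cost.

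**Problem statement.** Let $h_D$ be the distribution obtained by moving each record to its nearest candidate, with public tie-breaking. Let $A(D,C)$ be the average distance moved. The possible outputs form the set $\mathcal A_m$ of vectors $a\in\mathbb Z_{\ge0}^C$ with sum $m$. There are $N_m=\binom{k+m-1}{m}$ of them, and $a$ represents the distribution $q_a=a/m$. The benchmark is
$$\mathrm{OPT}_{d,m}(D)=\min_{a\in\mathcal A_m}W_{1,d}(h_D,q_a).$$

**Tree metric.** The FRT tree $T$ (Fakcharoenphol et al., 2003) is built from a uniformly random ordering of $C$ and an independent uniform $\beta\in[1,2)$. For $\ell\ge1$, put $w_\ell=2^{1-\ell}\Delta$ and $\rho_\ell=\beta w_\ell/4$. The *level-$\ell$ center* of $x\in C$ is the first candidate in the ordering within distance $\rho_\ell$ of $x$.

The set $\mathcal P_\ell$ of level-$\ell$ nodes consists of the classes of candidates whose centers agree on levels $1,\dots,\ell$. Each such node $v$ is joined to its parent by an edge of weight $w_v=w_\ell$. The root is $o=C$, with $w_o=0$. The leaves lie on the first level $L$ at which all classes are singletons.

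Write $d_T$ for the path metric on the leaves and $D_T$ for its diameter. For all $x,y\in C$,
$$d(x,y)\le d_T(x,y)\le4\Delta,\qquad \mathbb E_T\,d_T(x,y)\le16H_k\,d(x,y).\tag{1}$$

To *binarize* $T$, suppress the nodes with one child, adding the weights of merged edges, and break up nodes with more than two children using edges of weight zero. No path between leaves changes length. The binarized tree has $2k-1$ nodes and can be built in $O(k^2)$ time. Section A proves this time bound and (1).

**1-Wasserstein distance on trees.** Let $h_D(v)$ and $a(v)$ be the totals of $h_D$ and $a$ over the leaves below $v$. On any tree with nonnegative edge weights, the transport cost has a classical formula (see Le et al., 2019), also proved in Section A:
$$F(a):=W_{1,d_T}(h_D,q_a)=\sum_v w_v\left|h_D(v)-\frac{a(v)}m\right|.\tag{2}$$

Put $F^*=\min_{a\in\mathcal A_m}F(a)$. The triangle inequality and $d\le d_T$ give $W_{1,d}(\mu_D,q_a)\le A(D,C)+F(a)$. Now fix a multiset and a coupling that attain $\mathrm{OPT}_{d,m}(D)$. Pricing this coupling with $d_T$ and using (1) gives $\mathbb E_TF^*\le16H_k\,\mathrm{OPT}_{d,m}(D)$. Hence every random output $\hat a$ satisfies
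$$\mathbb E\,W_{1,d}(\mu_D,q_{\hat a})\le A(D,C)+16H_k\,\mathrm{OPT}_{d,m}(D)+\mathbb E[F(\hat a)-F^*].\tag{3}$$

**Related work.** The closest work is Anonymous (2026), which contains the only earlier proofs of these theorems that we know. We keep its reduction (3), its sensitivity bounds, and its observation that the projection is affected only by noise on occupied nodes. Feldman et al. (2024) use random trees for private Wasserstein density estimation, where the output size is not prescribed. McMillan et al. (2026) select candidates through a clustering objective and prove guarantees for well-clustered data.

Dynamic programming has been used to sample the exponential mechanism for quantiles (Gillenwater et al., 2021). Ghazi et al. (2026) treat sampling and optimization together on tree decompositions, through an inductive description of the tables.

The devices we use are known in other settings. The cancellation underlies the conversion of weighted grammars into probabilistic ones (Chi, 1999; Smith & Johnson, 2007) and the view of message passing as reparameterization (Wainwright et al., 2003; Ruozzi & Tatikonda, 2013). The truncation is a standard bound for maxima and sums of largest terms (Lai & Robbins, 1976; Ogryczak & Tamir, 2003). The privacy calculations are those of McSherry & Talwar (2007) and Dwork et al. (2006), and the Jensen step is a form of the usual soft-minimum estimate.

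## 3 TWO TREE MECHANISMS AND ONE CANCELLATION

In this section we recall the two mechanisms and state their guarantees. The complete proofs are in Sections B and C.

### 3.1 Tree exponential mechanism

Tree-EM runs on the binarized tree with parameter $\lambda=\varepsilon n/(2D_T)$.

**Computing the tables.** For each node $v$ and $0\le t\le m$, let
$$\psi_v(t)=\exp\big(-\lambda w_v\,|h_D(v)-t/m|\big).$$
Set $Z_v=\psi_v$ at a leaf. At a node $v$ with children $u,z$, set
$$Z_v(t)=\psi_v(t)\sum_{s=0}^tZ_u(s)Z_z(t-s).$$

**Sampling.** Place $m$ records at the root. A node $v$ holding $t$ records passes $s$ of them to $u$, and the rest to $z$, with probability
$$\frac{Z_u(s)Z_z(t-s)}{\sum_{j=0}^tZ_u(j)Z_z(t-j)}=\frac{\psi_v(t)\,Z_u(s)\,Z_z(t-s)}{Z_v(t)}.\tag{4}$$
The output $\hat a$ counts the records that reach each leaf.

The right side of (4) is the useful form. The entry of an internal nonroot node is a numerator when the node receives its records and a denominator when it passes them on.

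**Theorem 1** (Guarantees for tree-EM; Anonymous, 2026)**.** *For every binarized FRT tree $T$, tree-EM is $\varepsilon$-DP and*
$$\mathbb E[W_{1,d_T}(h_D,q_{\hat a})\mid T]\le\min_{a\in\mathcal A_m}W_{1,d_T}(h_D,q_a)+\frac{2D_T}{n\varepsilon}\log N_m.\tag{5}$$
*When $T$ is drawn from the FRT distribution independently of $D$, the whole procedure is $\varepsilon$-DP and*
$$\mathbb E\,W_{1,d}(\mu_D,q_{\hat a})\le A(D,C)+16H_k\,\mathrm{OPT}_{d,m}(D)+\frac{24\,\Delta\,r\log((k+m)/r)}{n\varepsilon}.\tag{6}$$
*The running time, including the construction of $T$, is $O(nk+k^2+km^2)$.*

Since $H_k=O(\log k)$, this is the original statement with its constants filled in.

### 3.2 Hierarchical histogram with tree projection

The second mechanism keeps all levels of the FRT tree. Let $K_\ell=|\mathcal P_\ell|$ and $\mathcal L=\{\ell\in\{1,\dots,L\}:K_\ell\ge2\}$.

**Noisy masses.** For $\ell\in\mathcal L$, define the public quantities
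$$R_\ell=\min\{K_\ell,2m\},\quad B_\ell=w_\ell R_\ell\log\frac{eK_\ell}{R_\ell},\quad \varepsilon_\ell=\frac{\varepsilon\sqrt{B_\ell}}{\sum_{j\in\mathcal L}\sqrt{B_j}},\quad b_\ell=\frac2{n\varepsilon_\ell}.$$
For each $v\in\mathcal P_\ell$, compute $y_v=h_D(v)+\xi_v$ with independent $\xi_v\sim\mathrm{Lap}(b_\ell)$.

**Projection.** Insert edges of weight zero so that no node has more than two children. Let $f_v(t)=w_v|y_v-t/m|$ at the measured nodes and $f_v=0$ at all others. The aim is to minimize $\widehat F(a)=\sum_vf_v(a(v))$ over $\mathcal A_m$. Set $V_v=f_v$ at a leaf, and otherwise set
$$V_v(t)=f_v(t)+\min\sum_{u\text{ child of }v}V_u(t_u),\tag{7}$$
where the minimum is over nonnegative integers $t_u$ with sum $t$. To obtain $\hat a$, start with $m$ records at the root and pass them down using a minimizing division at every node.

**Theorem 2** (Guarantees for hierarchical tree projection; Anonymous, 2026)**.** *For every FRT tree $T$ with $L$ levels, this mechanism is $\varepsilon$-DP and*
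$$\mathbb E[W_{1,d_T}(h_D,q_{\hat a})\mid T]\le\min_{a\in\mathcal A_m}W_{1,d_T}(h_D,q_a)+\frac{48\,D_T\,r\log(ek/r)}{n\varepsilon}.\tag{8}$$
*When $T$ is drawn from the FRT distribution independently of $D$, the whole procedure is $\varepsilon$-DP and*
$$\mathbb E\,W_{1,d}(\mu_D,q_{\hat a})\le A(D,C)+16H_k\,\mathrm{OPT}_{d,m}(D)+\frac{192\,\Delta\,r\log(ek/r)}{n\varepsilon}.\tag{9}$$
*It takes $O(nk+k^2+kLm+km^2)$ time and $O(k^2+kLm)$ space.*

## 4 DISCUSSION

**Comparison with the earlier proofs.** The earlier proof of Theorem 1 first shows that every $Z_v(t)$ is a sum over partial allocations, and then deduces the law of the output. Here the law comes first. The only entry we ever interpret is $Z_o(m)$, and its value follows because probabilities sum to one.

For Theorem 2, one sum of nonnegative terms shows both that the root entry is a lower bound and that the output attains it. The utility argument no longer uses exponential spacings, Cauchy–Schwarz or case distinctions.

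**Limitations and scope.** The simplification concerns the analysis of the two mechanisms, and the rates are unchanged. Like the earlier proofs, ours need the FRT embedding and formula (2), and they assume exact real arithmetic. Anonymous (2026) cites the FRT stretch bound, the construction time and formula (2). We prove them in Section A for completeness and claim no novelty there.

## 5 CONCLUSION

We reproved both guarantees for private selection from public candidates. In each mechanism, the table entries along a complete allocation cancel, leaving only the objective and the root entry. This gives the exact law of the sampler and the optimality of the projection, and the privacy and error bounds then take a few lines each.

## A FRT CONSTRUCTION AND TRANSPORT ON TREES

This section verifies the classical facts quoted in Section 2. The stretch argument is that of Fakcharoenphol et al. (2003). The construction follows the least-element-list approach (Cohen, 1997; Blelloch et al., 2017).

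**Domination and diameter.** Suppose the centers of $x\ne y$ first differ on level $\ell$. Then
$$2w_\ell\le d_T(x,y)\le4w_\ell\le4\Delta.$$
If $\ell=1$, then $d(x,y)\le w_1$. Otherwise $x$ and $y$ share a center on level $\ell-1$, so $d(x,y)\le2\rho_{\ell-1}\le2w_\ell$. In both cases $d(x,y)\le d_T(x,y)$.

**Expected stretch.** Number the candidates, independently of the randomness, so that $\alpha_j=\min\{d(c_j,x),d(c_j,y)\}$ is nondecreasing. Let $E_j$ be the event that $c_j$ precedes $c_1,\dots,c_{j-1}$ in the random ordering. It has probability $1/j$ and is independent of $\beta$. Put $I_j=[\alpha_j,\alpha_j+d(x,y))$.

Let $c_j$ be the earlier of the two level-$\ell$ centers. It is the first candidate within $\rho_\ell$ of either point, so $E_j$ holds. It is within $\rho_\ell$ of only one of them, so $\rho_\ell\in I_j$. Therefore
$$d_T(x,y)\le\sum_{j=1}^k\mathbf 1_{E_j}\sum_{i\ge1}4w_i\,\mathbf 1\{\rho_i\in I_j\}.$$
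The radius $\rho_i$ has density $4/w_i$ on $[w_i/4,w_i/2)$, and these intervals are disjoint. Each inner sum thus has expectation at most $16\,d(x,y)$, which proves (1).

**Construction time.** Compute all distances and level 1 in $O(k^2)$ time. Give each candidate a pointer to its current center in the ordering. As the radius shrinks, pointers only advance, so they make at most $k^2$ moves in total.

A nonsingleton class $S$ with center $c$ is unchanged until the first level with $\rho_\ell<\max_{x\in S}d(x,c)$. Find that level with one logarithm, jump to it, and advance the pointers of $S$. This costs $O(|S|)$ plus the moves, and at least one pointer moves.

If the pointers still agree, then all of them moved, which pays for the step. Otherwise, split $S$ by center in $O(k)$ time. There are at most $k-1$ splits, so the total time is $O(k^2)$. The splits and their levels describe the tree with its one-child nodes suppressed, and the edge weights are geometric sums. Inserting the edges of weight zero takes $O(k)$ time.

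**Transport formula.** The cost of a coupling is $\sum_vw_v(\gamma_v^++\gamma_v^-)$, where $\gamma_v^+$ and $\gamma_v^-$ are the masses leaving and entering the subtree at $v$. The marginals force $\gamma_v^+-\gamma_v^-=h_D(v)-a(v)/m$.

If $w_v$, $\gamma_v^+$ and $\gamma_v^-$ are all positive, exchange the destinations of equal small amounts of outgoing and incoming mass. This saves at least $2w_v$ per unit exchanged. So an optimal coupling has $\gamma_v^++\gamma_v^-=|h_D(v)-a(v)/m|$ whenever $w_v>0$, which proves (2).

## B DETAILS ON TREE-EM

*Proof of Theorem 1.* **Runtime.** Finding nearest candidates takes $O(nk)$ time, and building the tree takes $O(k^2)$. Each of the $2k-1$ nodes needs $O(m^2)$ operations for its mass, its table and its split.

**Exact sampling.** Fix $T$ and write $p(a)=\mathbb P(\hat a=a)$. The output is $a$ exactly when every node $v$ receives $a(v)$ records. Multiply the probabilities (4), with $u,z$ denoting the children of $v$:
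$$p(a)=\prod_{v\text{ internal}}\frac{\psi_v(a(v))\,Z_u(a(u))\,Z_z(a(z))}{Z_v(a(v))}=\frac{\prod_v\psi_v(a(v))}{Z_o(m)}=\frac{e^{-\lambda F(a)}}{Z_o(m)}.\tag{10}$$
The second equality holds because the entries of internal nonroot nodes cancel and $Z_v=\psi_v$ at the leaves. The third is (2).

**Privacy.** Summing (10) gives $Z_o(m)=\sum_ae^{-\lambda F(a)}$. Replacing a record moves mass $1/n$ of $h_D$ a distance at most $D_T$, so every $F(a)$ changes by at most $D_T/n$. The numerator and denominator of (10) therefore each change by a factor of at most $e^{\lambda D_T/n}=e^{\varepsilon/2}$. This proves $\varepsilon$-DP for fixed $T$, and averaging over $T$ preserves it.

**Utility.** Let $a^*$ minimize $F$. Jensen's inequality and (10) give
$$\exp\big(\lambda\,\mathbb E[F(\hat a)-F^*\mid T]\big)\le\sum_{a\in\mathcal A_m}p(a)\,\frac{p(a^*)}{p(a)}\le N_m.$$
Taking logarithms proves (5). For (6), substitute (5) into (3), and use $D_T\le4\Delta$ together with
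$$\log N_m\le\log\binom{k+m}{r}\le r\log\frac{e(k+m)}r\le3r\log\frac{k+m}r.$$
The last step holds because $k+m\ge2r$. $\square$

## C DETAILS ON HIERARCHICAL TREE PROJECTION

*Proof of Theorem 2.* **Privacy.** Fix $T$. On each level, replacing a record changes at most two masses, each by $1/n$. The joint density of the $y_v$ therefore changes by a factor of at most $\prod_{\ell\in\mathcal L}e^{2/(nb_\ell)}=e^\varepsilon$. The output depends on $D$ only through the $y_v$, so it is $\varepsilon$-DP. Averaging over $T$ preserves this.

**Exactness.** The cancellation in (10), written additively, gives for every $a\in\mathcal A_m$
$$\widehat F(a)-V_o(m)=\sum_{v\text{ internal}}\Big[f_v(a(v))+\sum_{u\text{ child of }v}V_u(a(u))-V_v(a(v))\Big].$$
By (7), every bracket is nonnegative, and every bracket vanishes at $a=\hat a$. Hence $\hat a$ minimizes $\widehat F$.

**Utility.** Let $a^*$ minimize $F$, and put $G=\widehat F-F$. Exactness gives $F(\hat a)-F^*\le G(a^*)-G(\hat a)$.

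Levels outside $\mathcal L$ contribute nothing to $F$ or $\widehat F$. A measured node $v$ contributes at most $2w_v|\xi_v|$ to $G(a^*)-G(\hat a)$, and it contributes zero if $a^*(v)=\hat a(v)=0$. So at most $R_\ell$ nodes on level $\ell$ contribute. Since $|\xi|\le\tau+(|\xi|-\tau)_+$, any thresholds $\tau_\ell\ge0$ give
$$F(\hat a)-F^*\le2\sum_{\ell\in\mathcal L}w_\ell\Big(R_\ell\tau_\ell+\sum_{v\in\mathcal P_\ell}(|\xi_v|-\tau_\ell)_+\Big).$$
Take $\tau_\ell=b_\ell\log(K_\ell/R_\ell)$. Then $\mathbb E(|\xi_v|-\tau_\ell)_+=b_\ell e^{-\tau_\ell/b_\ell}=b_\ell R_\ell/K_\ell$, and so
$$\mathbb E[F(\hat a)-F^*\mid T]\le2\sum_{\ell\in\mathcal L}b_\ell B_\ell=\frac4{n\varepsilon}\Big(\sum_{\ell\in\mathcal L}\sqrt{B_\ell}\Big)^2.\tag{11}$$

The function $x\log(ek/x)$ increases on $(0,k]$, while $K_\ell\le k$ and $R_\ell\le\min\{k,2m\}\in[r,2r]$. Hence $B_\ell\le2w_\ell\,r\log(ek/r)$. Two leaves separate on level $\ell_0=\min\mathcal L$, so $2w_{\ell_0}\le D_T$ and
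$$\Big(\sum_{\ell\in\mathcal L}\sqrt{w_\ell}\Big)^2\le\frac{w_{\ell_0}}{(1-2^{-1/2})^2}\le6D_T.$$
Substituting these two bounds into (11) proves (8). Then (3) and $D_T\le4\Delta$ give (9).

**Runtime and space.** Finding nearest candidates and running the construction of Section A take $O(nk+k^2)$ time and $O(k^2)$ space. Restoring the one-child nodes takes $O(kL)$ time. The resulting tree has $O(kL)$ nodes, each storing $O(m)$ numbers. The $k-1$ nodes with two children take $O(m^2)$ time each, and every other node takes $O(m)$. Adding these costs gives the stated bounds. $\square$
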